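\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\V}{\operatorname{\mathbb{V}}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Debiasing Every Proportion in a Private Table at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analyst who holds counts protected by Laplace noise can estimate ratios of the counts without bias, using a separate estimator for each ratio (Calmon \textit{et al.}, 2025; Hillebrand \textit{et al.}, 2026; Du \textit{et al.}, 2026). We ask whether the curator can do this once for everyone, by publishing a nonnegative table in which every total is unbiased and every proportion is unbiased given that its denominator is nonzero. We show that this is possible, but that it forces error on the scale of sampling noise.

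Suppose there are $d\ge3$ cells with counts between $L$ and $n$, where $\epsilon\le1$ and $2/\epsilon\le L<n$, and measure error by the fourth root of its fourth moment. We post-process the Laplace mechanism into such a table, with error $O(\sqrt{n/\epsilon})$ per cell. Our main result is that every $\epsilon$-differentially private table of this kind has worst-case error $\Omega(\epsilon^{-1}\sqrt{n/L})$, compared with $O(1/\epsilon)$ for the Laplace mechanism itself. The same bound holds for the standard deviation if $d\ge(n/L)^\gamma$ for a fixed $\gamma>0$. The bound is tight when $L=O(1/\epsilon)$ and, by a second and computationally inefficient construction, when $L\ge C\ln(dn)/\epsilon$ for an absolute constant $C$.

Finally, we determine exactly when such a table can be published with no empty cells. The smallest feasible $L$ is then $(\ln d+O(1))/\epsilon$.
\end{abstract}

\pagebreak
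\tableofcontents
\pagebreak

\section{Introduction}

Differential privacy (DP) allows a statistical agency to publish a table of counts very accurately. Adding Laplace noise of scale $1/\epsilon$ to each cell gives $\epsilon$-DP, and the resulting error does not grow with the population \cite{DMNS}. Readers of the table, however, often want a proportion, such as the share of a district's adults who are unemployed. Dividing one noisy total by another gives a biased answer, and the bias does not average out when many such answers are pooled.

Calmon, Du, Dwork, Finley, and Franguridi \cite{Calmon} showed how to remove this kind of bias in postprocessing. Under Laplace noise of scale $b$, the estimator $f-b^2f''$ is unbiased for a broad class of functions $f$. They extend it to $f(q)=1/q$ when $q$ is known to be at least some $L>0$, and hence to ratios. Hillebrand, Imola, Pagh, and Sejer \cite{Hillebrand} have since given an unbiased estimator for any subexponential function of a histogram with discrete Laplace noise. Du, Finley, and Franguridi \cite{Du} treat several statistics with different and adaptively chosen noise distributions.

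In all of this work, each function receives its own estimator. The reader must know the correction and apply it, and the corrected proportions need not agree with each other or with the published counts. Indeed, \cite{Calmon} observe that, within their class, only affine functions need no correction under Laplace noise. The natural strengthening would be to move the correction to the curator, who would publish one ordinary table from which all totals and proportions can be read without bias. We call such a table \emph{plug-in unbiased}. This paper determines how far that strengthening can go.

To see the difficulty, consider a table with three cells: the true positives, false positives, and false negatives of a classifier. Its precision, recall, and Jaccard index are proportions. In every table with positive cells, whether confidential or published, they satisfy
$$\frac1{\text{Jaccard}}=\frac1{\text{precision}}+\frac1{\text{recall}}-1.$$
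When precision equals recall, their common value is a strictly concave function of the Jaccard index. Privacy makes the published index random, so by Jensen's inequality the three numbers cannot all be unbiased if the two kinds of error remain equally common in the published table. The curator can compensate only by perturbing the false positives and false negatives against each other. We show that when these two counts are large, this perturbation must be far larger than privacy alone requires.

The closest lower bound we know is due to Abowd \textit{et al.} \cite{Abowd}. They show that a nonnegative $\epsilon$-DP table with $d$ cells and an accurate total must lose a factor $\log^2d$ in the squared error of some cell. Their hard instances consist mostly of empty cells, and they note that tables of large counts are easy for their problem. Our penalty is polynomial in the counts and persists when every count is large. The exponential variance examples in \cite{Hillebrand} concern estimators computed from the discrete Laplace mechanism, whereas our bounds allow any private mechanism. The trilemma of Kamath \textit{et al.} \cite{Kamath} concerns the bias of a mean over an unbounded population. Bias in ratios and allocations computed from noisy counts is analyzed in \cite{Shoham,Tran}. To our knowledge, the cost of making all plug-in proportions unbiased has not been bounded before.

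Our constructions start from a classical fact: giving the records independent, identically distributed weights leaves every proportion unbiased. This underlies the Bayesian bootstrap \cite{Rubin} and normalized random measures \cite{Regazzini}. Poisson and mixed Poisson distributions, including the Poisson--inverse Gaussian, have been used to synthesize tables \cite{Jackson22}, and DP guarantees are known for Poisson--gamma and Poisson synthesis \cite{Quick,Jackson24}. We give weights for which the reweighted table can be sampled exactly from the output of the Laplace mechanism, and we show that its error is of the optimal order when $L$ is of order $1/\epsilon$.

Our results, for $\epsilon\le1$ and tables with $d$ cells whose counts lie between $L\ge2/\epsilon$ and $n>L$, are as follows.
\begin{enumerate}
\item The Laplace mechanism can be post-processed, cell by cell, into a plug-in unbiased table. A total with true value $m$ has variance at most $4m/\epsilon$ (Section~\ref{sec:post}).
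\item For $d\ge3$, every $\epsilon$-DP plug-in unbiased table has worst-case error $\Omega(\epsilon^{-1}\sqrt{n/L})$ in the fourth-moment norm. For tables without empty cells, this survives a small bias and a small $\delta$ (Section~\ref{sec:three}).
\item The same bound holds for the standard deviation when $d$ is at least a fixed power of $n/L$. A logarithmic number of cells suffices for any fixed exponent below $1/2$ (Section~\ref{sec:var}).
\item We find the exact threshold for the existence of plug-in unbiased tables without empty cells. For $L\ge C\ln(dn)/\epsilon$, we construct such tables that match our lower bound, although not efficiently (Sections~\ref{sec:pos} and~\ref{sec:opt}).
\end{enumerate}

\section{Differential Privacy and Plug-in Unbiasedness}
\label{sec:prelim}

A dataset is represented by its table of counts $x\in\N^d$, where $\N$ includes $0$. Two tables are \emph{neighbors} if they differ by a unit vector $e_i$. For $T\subseteq[d]$ we write $x_T=\sum_{i\in T}x_i$. A \emph{table mechanism} $\M$ returns a random table $Y=\M(x)\in[0,\infty)^d$, whose entries need not be integers. It is \emph{positive} if $Y\in(0,\infty)^d$ almost surely. We write $Z=Y-x$ for the error and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. All expectations are over the mechanism, with $x$ fixed.

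\begin{definition}[\cite{DMNS}]
For $\epsilon>0$, $\M$ is $(\epsilon,\delta)$-DP if $\Pr[\M(x)\in A]\le e^\epsilon\Pr[\M(x')\in A]+\delta$ for all neighbors $x,x'$ and all events $A$. When $\delta=0$ we say $\epsilon$-DP.
\end{definition}

\begin{definition}\label{def:unb}
A table mechanism is \emph{plug-in unbiased} at a table $x$ with positive entries if, for all nonempty $T\subseteq[d]$ and all $S\subseteq T$,
$$\E[Y_T]=x_T\qquad\text{and}\qquad\E\left[\frac{Y_S}{Y_T}\,\middle|\,Y_T>0\right]=\frac{x_S}{x_T}.$$
\end{definition}

As in \cite{Calmon}, we ask for privacy everywhere and unbiasedness above a public lower bound. Throughout, $1\le L<n$ are integers and
$$\X=\{L,\dots,n\}^d.$$
A mechanism that is $\epsilon$-DP on $\X$ extends to $\N^d$ by first clamping each count to $[L,n]$, so it is enough to construct mechanisms on $\X$. Some lower bound $L$ is necessary. Since $Y_1\ge0$, privacy and unbiasedness on $\X$ give $L+1\le e^\epsilon L$, that is, $L\ge1/(e^\epsilon-1)$.

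In the proofs of our lower bounds we read $Y_S/Y_T$ as $x_S/x_T$ when $Y_T=0$. The second condition in Definition~\ref{def:unb} then becomes $\E[Y_S/Y_T]=x_S/x_T$. Moreover, $Y_S/Y_T$ is always the limit of the same ratio in the table $Y+\theta x$ as $\theta\downarrow0$. An inequality between continuous functions of the cells and ratios therefore needs to be checked only for positive tables.

The next lemma is the estimator of \cite{Calmon}, with an exponential extension below $L$ in place of their polynomial one.

\begin{lemma}\label{lem:debias}
Let $F$ be twice continuously differentiable on $[L,\infty)$, with $F,F',F''$ bounded. Define
$$\widehat F(t)=\begin{cases}F(t)-b^2F''(t)&t\ge L,\\F(L)-bF'(L)&t<L.\end{cases}$$
Then $\E[\widehat F(x+\Lap(0,b))]=F(x)$ for all $x\ge L$.
\end{lemma}

\begin{proof}
For $t<L$, set $F(t)=F(L)+bF'(L)(e^{(t-L)/b}-1)$. The extended function is bounded, has a bounded Lipschitz derivative, and satisfies $F-b^2F''=\widehat F$ away from $L$. Integrating by parts twice on each side of $x$ gives $\int(F-b^2F'')(t)\frac1{2b}e^{-|t-x|/b}\,dt=F(x)$.
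\end{proof}

We will also use a standard consequence of privacy. Here and below, $\E'$ denotes expectation on a neighboring input $x'$.

\begin{lemma}\label{lem:noise}
If $\M$ is $\epsilon$-DP and $\xi$ is a function of its output with $\E\xi=0$, then $|\E'\xi|\le\sinh(\epsilon)\E|\xi|$.
\end{lemma}

\begin{proof}
The likelihood ratio $r$ of the two output distributions lies in $[e^{-\epsilon},e^\epsilon]$. Hence $|r-\cosh\epsilon|\le\sinh\epsilon$, and $\E'\xi=\E[(r-\cosh\epsilon)\xi]$.
\end{proof}

\section{Unbiased Tables from Laplace Noise}
\label{sec:post}

We begin by showing that plug-in unbiased tables exist and need no further access to the confidential data. Let $L\ge2/\epsilon$ and $\mu=\epsilon-1/L$. For real $t>0$, let $P_t$ be the Poisson--inverse Gaussian distribution on $\N$ \cite{Willmot} given by
\begin{align}\label{eq:pgf}
\sum_{k\ge0}P_t(k)s^k=\exp\big(\mu t(1-\sqrt{3-2s})\big).
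\end{align}
For each $k$, let $\widehat P_t(k)$ be the estimator of Lemma~\ref{lem:debias} for the function $t\mapsto P_t(k)$, with $b=1/\epsilon$. These debiased probabilities turn out to be nonnegative, so we can sample from them. The analogous nonnegativity criterion for the geometric mechanism is due to Gupte and Sundararajan \cite{Gupte}.

\begin{algorithm}[H]
\caption{\label{alg:post} Plug-in Unbiased Postprocessing}
\begin{algorithmic}[1]
\Procedure{Reweight}{Noisy counts $\tilde x_i=x_i+\Lap(0,1/\epsilon)$, lower bound $L$}
\For{$i=1,\dots,d$}
\State Draw $K_i\sim\widehat P_{\tilde x_i}$ independently
\EndFor
\State \textbf{output} $Y=(K_1,\dots,K_d)/\mu$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:post}
Let $L\ge2/\epsilon$. Then $\widehat P_t$ is a probability distribution for every $t\in\R$, so Algorithm~\ref{alg:post} is well defined and $\epsilon$-DP. If $x_i\ge L$ for all $i$, its output is plug-in unbiased at $x$, and for every nonempty $T$,
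$$\V[Y_T]=\frac{2x_T}{\epsilon-1/L}\qquad\text{and}\qquad\|Z_T\|_4\le4\sqrt{x_T/\epsilon}.$$
\end{theorem}

See Appendix~\ref{app:post} for the proof.

\begin{example}
Take $\epsilon=1$ and $L=5$. Whenever all counts are at least $5$, the published table has exactly the distribution obtained by giving each confidential record an independent weight with mean $1$ and variance $2.5$. A count of one million then has standard deviation about $1{,}600$, although the Laplace count from which it was computed has standard deviation $\sqrt2$.
\end{example}

This loss of accuracy might seem to be an artifact of the construction. The next two sections show that its order is unavoidable.

\section{A Lower Bound for Three Cells}
\label{sec:three}

The following theorem makes the example of the introduction quantitative. It applies to every table mechanism, whether or not it adds noise or treats the cells independently.

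\begin{theorem}\label{thm:three}
Let $\epsilon\le1$ and $d\ge3$. Let $x$ have positive entries with $x_1=a\ge1/\epsilon$ and $x_2=x_3\ge a$. Put $T=\{1,2,3\}$ and $N=x_T$. Suppose that either
\begin{itemize}
\item[(a)] $\M$ is $\epsilon$-DP and plug-in unbiased at $x$ and $x+e_1$; or
\item[(b)] $\M$ is positive and $(\epsilon,\delta)$-DP with $\delta\le1/(8N)$, and at $x$ and $x+e_1$ each of
$$\frac{Y_1}{Y_1+Y_2},\qquad\frac{Y_1}{Y_1+Y_3},\qquad\frac{Y_1}{Y_T}$$
has bias at most $\beta=\min\{1/(16N),\,1/(4000\epsilon^2N^2)\}$ in absolute value.
\end{itemize}
Then, on input $x$,
$$\max_{i\in T}\|Z_i\|_4\ge\frac1{130\,\epsilon}\sqrt{\frac Na}
\qquad\text{and}\qquad
\E\left[\Big(\frac{Y_2}{Y_T}-\frac{Y_3}{Y_T}\Big)^4\,\middle|\,Y_T>0\right]^{1/4}\ge\frac1{26\,\epsilon\sqrt{aN}}.$$
\end{theorem}

See Appendix~\ref{app:three} for the proof.

\begin{remark}
The second inequality shows that the proportions themselves lose accuracy. The two shares in it have the same true value. For fixed $a$ and $\epsilon$, one of them therefore has error $\Omega(N^{-1/2})$, the scale of sampling error. Thus one small cell can dictate the accuracy of cells that are arbitrarily larger. Note also that part (b) does not require the counts to be unbiased.
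\end{remark}

\section{Extension to the Variance}
\label{sec:var}

The proof of Theorem~\ref{thm:three} leaves the curator two ways to offset the bias caused by a small cell. One is to add substantial noise to the large cells on every run. The other is to let a large cell collapse on rare occasions. The fourth moment detects both, but a sufficiently rare collapse contributes little to the variance.

With more cells, rare collapses become expensive as well. A collapsing cell biases its own share of still larger groups, and the larger cells must offset that bias in turn. We track this with a loss that is quadratic for small errors and linear for large ones:
$$H_m(z)=\frac{mz^2}{m+|z|},\qquad\mathcal E(B)=\E\big[H_{x_B}(Z_B)\big]\le\E[Z_B^2].$$

\begin{lemma}\label{lem:inherit}
Let $\M$ be plug-in unbiased at $x$. If $I,B\subseteq[d]$ are disjoint and nonempty with $x_I\le x_B$, then
$$\mathcal E(B)\ge\frac1{576}\sum_{i\in I}\mathcal E(\{i\}).$$
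\end{lemma}

The lemma does not involve privacy. It says that a cell inherits a constant fraction of the combined noise of any collection of other cells that it outweighs. Privacy supplies noise in the smallest cells, and the lemma multiplies it at each successive scale.

\begin{theorem}\label{thm:var}
Let $\epsilon\le1$, and let $k\ge1$ and $\ell\ge0$ be integers with $k\ell+1\le d$ and $k^\ell L\le n$. There are $x\in\X$ and $i\in[d]$ such that every $\epsilon$-DP mechanism that is plug-in unbiased on $\X$ has, on input $x$,
$$\V[Y_i]\ge\frac1{5\epsilon^2}\Big(\frac k{576}\Big)^\ell.$$
\end{theorem}

See Appendix~\ref{app:var} for the proofs of Lemma~\ref{lem:inherit} and Theorem~\ref{thm:var}. We have not tried to optimize the constants.

\begin{corollary}\label{cor:var}
For each $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. Let $\epsilon\le1$ and $\kappa=n/L$, and let $\M$ be $\epsilon$-DP and plug-in unbiased on $\X$. Its largest cell variance over $\X$ is at least
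\begin{itemize}
\item $c_\gamma\kappa/\epsilon^2$ if $d\ge\kappa^\gamma$, and
\item $c_\gamma\kappa^{1-\gamma}/\epsilon^2$ if $d\ge1+C_\gamma\ln\kappa$.
\end{itemize}
\end{corollary}

\begin{proof}
For the first item, take $\ell=\lceil2/\gamma\rceil$ and $k=\lfloor\kappa^{1/\ell}\rfloor$, so that $(k/576)^\ell\ge\kappa/1152^\ell$. The condition $k\ell+1\le\kappa^\gamma$ holds once $\kappa$ exceeds a constant depending on $\gamma$. Smaller $\kappa$ are covered by the case $\ell=0$. For the second item, take $k=\lceil576^{1/\gamma}\rceil$ and $\ell=\lfloor\log_k\kappa\rfloor$. Then $(k/576)^\ell\ge k^{(1-\gamma)\ell}\ge(\kappa/k)^{1-\gamma}$.
\end{proof}

\section{Tables without Empty Cells}
\label{sec:pos}

Algorithm~\ref{alg:post} occasionally publishes an empty cell, which leaves some proportions undefined. It also gains little from a large lower bound $L$, whereas our lower bounds decrease with $L$. We address both points through a connection with random rankings.

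For $y\in(0,\infty)^d$, let the cells run a race in which cell $i$ finishes at an independent exponential time of rate $y_i$. The finishing order $\sigma$ has the Plackett--Luce distribution \cite{Luce,Plackett}
\begin{align}\label{eq:PL}
\Pi_y(\sigma)=\prod_{k=1}^d\frac{y_{\sigma(k)}}{S_k},\qquad S_k=y_{\sigma(k)}+\dots+y_{\sigma(d)}.
\end{align}
The proportion $y_S/y_T$ is the probability that the first member of $T$ to finish lies in $S$. A positive mechanism is therefore plug-in unbiased at $x$ whenever
\begin{align}\label{eq:suff}
\E[Y]=x\qquad\text{and}\qquad\E[\Pi_Y]=\Pi_x.
\end{align}

\subsection{The Exact Threshold for Existence}

Conversely, the proportions determine the probability that a given cell finishes \emph{last}. This probability is one of the Block--Marschak polynomials of choice theory \cite{Block}. It is positive on every positive table and is sensitive to a single record, which gives an obstruction to privacy. Apart from the constraint on $L$ noted in Section~\ref{sec:prelim}, it is the only one.

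\begin{theorem}\label{thm:threshold}
Let $d\ge2$ and $\epsilon>0$. A positive $\epsilon$-DP mechanism that is plug-in unbiased on $\X$ exists if and only if
$$e^\epsilon>\max\Big\{1+\frac1L,\ \Lambda\Big\},\qquad\text{where}\quad\Lambda=\prod_{j=2}^d\Big(1+\frac1{jL}\Big).$$
\end{theorem}

See Appendix~\ref{app:threshold} for the proof. Since $\ln\Lambda=(\ln d+O(1))/L$, the smallest feasible $L$ for $\epsilon\le1$ is $(\ln d+O(1))/\epsilon$. Below it, no amount of error makes such a table possible.

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. If $\epsilon\le1$, $d\ge2$, and $L\ge C\ln(dn)/\epsilon$, then some positive $\epsilon$-DP mechanism is plug-in unbiased on $\X$ and satisfies
$$\|Z_T\|_4\le\frac C\epsilon\sqrt{\frac{x_T}L}\qquad\text{for all }x\in\X\text{ and }T\subseteq[d].$$
\end{theorem}

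See Appendix~\ref{app:upper} for the proof. The mechanism gives each record a weight that may be negative, which permits much less noise than Algorithm~\ref{alg:post}. It then raises any cell below $L/2$ to $L/2$. We show that the expected probability of every ranking is then correct up to a factor $1+O(de^{-\epsilon L/32})$. A rarely used second branch cancels the remaining bias exactly.

\begin{remark}
Unlike Algorithm~\ref{alg:post}, this mechanism reads the confidential counts. Its first branch needs one noise draw per cell and has relative bias $O(de^{-\epsilon L/32})$ in every total and proportion. The exact correction involves all $d!$ rankings, and we do not claim that it is efficient.
\end{remark}

\section{Application to the Optimal Error}
\label{sec:opt}

Let $\err_p$ be the infimum of $\max_{x\in\X}\max_i\|Z_i\|_p$ over all $\epsilon$-DP table mechanisms that are plug-in unbiased on $\X$.

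\begin{corollary}\label{cor:opt}
Let $\epsilon\le1$, $d\ge3$, and $2/\epsilon\le L<n$. If $L=O(1/\epsilon)$ or $L\ge C\ln(dn)/\epsilon$, then
$$\err_4=\Theta\Big(\frac1\epsilon\sqrt{\frac nL}\Big).$$
For the remaining values of $L$, the lower bound still holds and is tight up to a factor $O(\sqrt{\ln(dn)})$. If also $d\ge(n/L)^\gamma$ for a fixed $\gamma>0$, the same statements hold for $\err_2$, with constants depending on $\gamma$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:three} at $x=(L,n,n,L,\dots,L)$ bounds $\err_4$ from below, and Corollary~\ref{cor:var} bounds $\err_2$ from below. Theorem~\ref{thm:post} gives $\err_2\le\err_4\le4\sqrt{\epsilon L}\cdot\epsilon^{-1}\sqrt{n/L}$. Theorem~\ref{thm:upper} replaces $4\sqrt{\epsilon L}$ by $C$ once $\epsilon L\ge C\ln(dn)$.
\end{proof}

\section{Conclusions and Future Work}

The debiasing of ratios can be carried out once by the curator, entirely in postprocessing, so that readers need no correction at all. The price is that the error of a large count grows like its square root, and no private mechanism that publishes a nonnegative table avoids this in the worst case. The estimators of \cite{Calmon,Hillebrand,Du} coexist with counts of error $O(1/\epsilon)$ because their outputs are not required to be the proportions of a single such table. This is a reason for agencies to publish raw noisy measurements alongside any processed tables.

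Several questions remain. We have not determined the optimal variance when $d$ is smaller than every power of $n/L$, and in particular we do not know whether it stays bounded as $n$ grows with $d$ fixed. Corollary~\ref{cor:opt} leaves a gap for $1\ll\epsilon L\ll\ln(dn)$. It would be useful to have an efficient version of Theorem~\ref{thm:upper}. Finally, one could ask which restricted families of proportions can be made plug-in unbiased with error independent of $n$.

\appendix

\section{Proof for Section~\ref{sec:post}}
\label{app:post}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Primes denote derivatives in $t$, and inequalities between sequences hold entry by entry. Note that $\epsilon/2\le\mu<\epsilon$.

\emph{The first derivative.} The inverse Gaussian density
$$f_t(u)=t\,e^{\mu t}\sqrt{\frac\mu{2\pi u^3}}\exp\Big(-\frac{\mu u}2-\frac{\mu t^2}{2u}\Big),\qquad u>0,$$
has Laplace transform $z\mapsto\exp(\mu t(1-\sqrt{1+2z/\mu}))$. Setting $z=\mu(1-s)$ and comparing with \eqref{eq:pgf} shows that $P_t$ is the mixture of $\mathrm{Poisson}(\mu u)$ over $u\sim f_t$. The function $f_t(u)/(te^{\mu t})$ decreases in $t$, so $P_t(k)/(te^{\mu t})$ does too. Therefore
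\begin{align}\label{eq:first}
P_t'\le(\mu+1/t)P_t\le\epsilon P_t\qquad(t\ge L).
\end{align}

\emph{The second derivative.} Define $\nu$ by $\sum_k\nu(k)s^k=\mu(\sqrt3-\sqrt{3-2s})$. By the binomial series, $\nu\ge0$ and $\nu(0)=0$. Its total mass is $c=(\sqrt3-1)\mu<\epsilon$. Equation~\eqref{eq:pgf} says that $P_t=e^{-ct}\sum_jt^j\nu^{*j}/j!$, where $*$ is convolution. Thus each $P_t(k)$ is $e^{-ct}$ times a polynomial in $t$, and Lemma~\ref{lem:debias} applies to it. With $Q=\nu*P_t$,
\begin{align}\label{eq:derivs}
P_t'=Q-cP_t,\qquad P_t''=\nu*Q-2cQ+c^2P_t.
\end{align}
For $t\ge L$, \eqref{eq:first} gives $Q\le(\epsilon+c)P_t$. Convolving with $\nu$ gives $\nu*Q\le(\epsilon+c)Q$. Hence
\begin{align}\label{eq:second}
P_t''\le(\epsilon-c)Q+c^2P_t\le\epsilon^2P_t.
\end{align}
Since $b=1/\epsilon$, \eqref{eq:first} and \eqref{eq:second} show that $\widehat P_t\ge0$ for all real $t$. By \eqref{eq:derivs}, $P_t'$ and $P_t''$ each sum to zero, so $\widehat P_t$ sums to one. Privacy follows because the algorithm post-processes the Laplace mechanism.

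\emph{Unbiasedness.} Suppose all $x_i\ge L$. By Lemma~\ref{lem:debias}, the $K_i$ are independent with $K_i\sim P_{x_i}=P_1^{*x_i}$. We may therefore realize $K_i$ as the total weight of the $x_i$ records in cell $i$, where each record has an independent weight drawn from $P_1$. Given $K_T>0$, the $x_T$ weights in $T$, divided by $K_T$, are exchangeable and sum to one. Each has conditional mean $1/x_T$, and so $\E[K_S/K_T\mid K_T>0]=x_S/x_T$.

\emph{Moments.} By \eqref{eq:pgf}, the first four cumulants of $K_T$ are $\mu x_T$ times $1,2,7,41$. This gives $\E[Y_T]=x_T$ and $\V[Y_T]=2x_T/\mu$. Since $\mu x_T\ge1$,
$$\E[Z_T^4]=\frac{12(\mu x_T)^2+41\mu x_T}{\mu^4}\le\frac{53x_T^2}{\mu^2}\le\frac{212x_T^2}{\epsilon^2}.\qedhere$$
\end{proof}

\section{Proof for Section~\ref{sec:three}}
\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\E_+$ denote expectation on input $x$ conditional on $Y_T>0$. This event has positive probability in case (a) and probability one in case (b). Define
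$$U=\frac{Y_1}{Y_T},\qquad D=\frac{Y_2-Y_3}{Y_T},\qquad R_j=\frac{Y_1}{Y_1+Y_j}\quad(j=2,3),$$
and put
$$p=\frac aN\le\frac13,\qquad v=\big(\E_+(U-p)^2\big)^{1/2},\qquad q=\big(\E_+D^4\big)^{1/2},\qquad g(u)=\frac u{1+u}.$$
The true value of each $R_j$ is $2g(p)$. In case (a) we have $\E_+U=p$ and $\E_+R_j=2g(p)$, by the convention of Section~\ref{sec:prelim} and because $Y_1+Y_j>0$ implies $Y_T>0$. In case (b) these equalities hold up to $\beta$.

\emph{Step 1: unbiasedness ties $v$ to $q$.} For a positive table, $R_2=2U/(1+U+D)$ and $R_3=2U/(1+U-D)$. Therefore
\begin{align*}
\frac{R_2+R_3}4=\frac{U(1+U)}{(1+U)^2-D^2}
=g(U)+\frac{UD^2}{(1+U)^3}+\frac{UD^4}{(1+U)^3\big((1+U)^2-D^2\big)}.
\end{align*}
Since $|D|\le1-U$, we have $(1+U)^2-D^2\ge4U$. Thus
\begin{align}\label{eq:pointwise}
\frac{R_2+R_3}4\le g(U)+UD^2+\frac{D^4}4,
\end{align}
and this extends to nonnegative tables by taking limits. Next, as $(1+p)^2(1+U)\le32/9$,
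\begin{align}\label{eq:concave}
g(U)=g(p)+\frac{U-p}{(1+p)^2}-\frac{(U-p)^2}{(1+p)^2(1+U)}\le g(p)+\frac{U-p}{(1+p)^2}-\frac{(U-p)^2}4.
\end{align}
Substitute \eqref{eq:concave} into \eqref{eq:pointwise} and apply $\E_+$. In both cases,
$$g(p)-\frac\beta2\le g(p)+\beta-\frac{v^2}4+\E_+[UD^2]+\frac{q^2}4.$$
The Cauchy--Schwarz inequality gives $\E_+[UD^2]\le(p+v)q$, so
\begin{align}\label{eq:vq}
v^2\le4(p+v)q+q^2+6\beta.
\end{align}

\emph{Step 2: privacy bounds $v$ from below.} At $x'=x+e_1$, the true value of $U$ is $p'=(a+1)/(N+1)$. Since $N\ge3a\ge3$,
$$p'-p=\frac{N-a}{N(N+1)}\ge\frac1{2N}.$$
Let $\xi=(U-p)\mathbf 1\{Y_T>0\}$, viewed as a fixed function of the output.

In case (a), write $\pi=\Pr[Y_T>0]$ on input $x$. Then $\E\xi=0$ and $\E|\xi|\le\pi v$. Unbiasedness at $x'$ and privacy give $\E'\xi\ge(p'-p)e^{-\epsilon}\pi$. By Lemma~\ref{lem:noise}, $1/(2N)\le e^\epsilon\sinh(\epsilon)v\le4\epsilon v$.

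In case (b), $\xi$ takes values in $[-p,1-p]$. Integrating the DP inequalities over the level sets of its positive and negative parts gives
$$\E'\xi^+\le e^\epsilon\E\xi^++\delta(1-p),\qquad\E'\xi^-\ge e^{-\epsilon}\E\xi^--\delta p.$$
Hence $1/(2N)-2\beta\le\E'\xi-\E\xi\le(e^\epsilon-1)\E|\xi|+\delta\le2\epsilon v+\delta$, where $2\beta+\delta\le1/(4N)$.

In both cases,
$$v\ge v_0:=\frac1{8\epsilon N}.$$

\emph{Step 3: conclusion.} Our assumptions give $v_0\le p$ and $6\beta\le v_0^2/10$. Suppose that $q<v_0^2/(10p)$. Then $pq<v^2/10$ and $q<v/10$, so the right side of \eqref{eq:vq} is less than $(0.4+0.4+0.01+0.1)v^2$. This is a contradiction. Therefore $q\ge1/(640\epsilon^2aN)$, which implies the second inequality of the theorem.

For the first, let $W=|Z_2-Z_3|+|Z_T|$. When $Y_T>0$, we use $x_2=x_3$ and $|D|\le1$ to get $N|D|\le Y_T|D|+|Z_T|=W$. When $Y_T=0$, we have $W\ge N\ge N\sqrt q$. It follows that
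$$N\sqrt q\le\|W\|_4\le5\max_{i\in T}\|Z_i\|_4.\qedhere$$
\end{proof}

\section{Proofs for Section~\ref{sec:var}}
\label{app:var}

The function $H_m(z)$ is even and convex in $z$, and increasing in $|z|$ and in $m$. It satisfies $H_m(sz)\le s^2H_m(z)$ for $s\ge1$. We also have $H_m(z)=m^2f(z^2/m^2)$, where $f(u)=u/(1+\sqrt u)$. This $f$ is concave, because $f'(u)=(1+\sqrt u/2)/(1+\sqrt u)^2$ is decreasing. Jensen's inequality with weights proportional to $m_i^2$ gives
\begin{align}\label{eq:super}
\sum_iH_{m_i}(z_i)\le H_{|m|}(|z|),
\end{align}
where $|m|$ and $|z|$ are the Euclidean lengths of the vectors $(m_i)$ and $(z_i)$.

\begin{proof}[Proof of Lemma~\ref{lem:inherit}]
We first show that, for every $T\supseteq B$ with $x_T\le2x_B$,
\begin{align}\label{eq:transfer}
\E\big[H_{x_B}(Z_T)\big]\le48\,\mathcal E(B).
\end{align}
Put $t=x_T/x_B\in[1,2]$, $z=Z_T/x_B$, $w=Z_B/x_B$, and $H=H_1$. By plug-in unbiasedness,
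$$G=z-tw+t^2\Big(\frac{Y_B}{Y_T}-\frac1t\Big)$$
has mean zero. Since $H_{x_B}(x_Bu)=x_B^2H(u)$, it is enough to prove that
\begin{align}\label{eq:cert}
H(z)\le4G+48H(w)
\end{align}
for every positive table $Y$. For such a table, $t+z\ge1+w>0$ and $Y_B/Y_T=(1+w)/(t+z)$, so
$$G=\frac{z(z-tw)}{t+z}.$$

If $|z|\ge4|w|$, the numerator is at least $z^2/2$ and the denominator is at most $2(1+|z|)$. Thus $G\ge H(z)/4$, and \eqref{eq:cert} holds.

If $|z|<4|w|$, then $H(z)\le16H(w)$, so it suffices to show that $G\ge-8H(w)$. Since $z(z-tw)\ge-t^2w^2/4\ge-w^2$, we always have $G\ge-w^2/(1+w)$. For $w\ge0$ this bound equals $-H(w)$. For $-3/4\le w<0$ it is at least $-4w^2$. For $-1<w<-3/4$, the definition of $G$ and the inequality $z\ge1+w-t$ give
$$G\ge z-tw-t\ge(1-t)(1+w)-t\ge-\frac94\ge-4w^2.$$
Finally, $w^2\le2H(w)$ on $[-1,0]$. This proves \eqref{eq:cert} and hence \eqref{eq:transfer}.

Now let $A$ be a uniformly random subset of $I$, independent of $Y$, and let $T=B\cup A$. Given $Y$, the error $Z_T$ is a constant plus $S=\frac12\sum_{i\in I}s_iZ_i$, where the $s_i$ are independent uniform signs. Write $\E_A$ for expectation given $Y$, and let $r^2=\sum_{i\in I}Z_i^2$. By the symmetry of $S$, we have $\E_A|Z_T|\ge\E_A|S|$. H\"older's inequality and $\E_AS^4\le3(\E_AS^2)^2$ give $\E_A|S|\ge(\E_AS^2/3)^{1/2}=r/\sqrt{12}$. By convexity,
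$$\E_AH_{x_B}(Z_T)\ge H_{x_B}\Big(\frac r{\sqrt{12}}\Big)\ge\frac1{12}H_{x_B}(r)\ge\frac1{12}\sum_{i\in I}H_{x_i}(Z_i).$$
The last step uses \eqref{eq:super} and $(\sum_{i\in I}x_i^2)^{1/2}\le x_I\le x_B$. Every value of $T$ satisfies \eqref{eq:transfer}, so taking expectations over $Y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $x$ have $k$ cells of size $k^jL$ at each level $j=0,\dots,\ell-1$, and one cell of size $k^\ell L$ at level $\ell$. Give any remaining cells size $L$.

If $i$ is at level $0$, then $x+e_i\in\X$. Lemma~\ref{lem:noise} with $\xi=Y_i-x_i$ gives $\E|Z_i|\ge1/\sinh\epsilon$. Also $\E|Z_i|\le\E Y_i+x_i=2x_i$. By Jensen's inequality,
$$\mathcal E(\{i\})\ge H_{x_i}(\E|Z_i|)\ge\frac{(\E|Z_i|)^2}3\ge\frac1{5\epsilon^2}.$$
Now apply Lemma~\ref{lem:inherit} with $I$ equal to level $j$ and $B$ a single cell at level $j+1$. By induction, every cell $i$ at level $j$ has $\mathcal E(\{i\})\ge(k/576)^j/(5\epsilon^2)$. The theorem follows from $\V[Y_i]\ge\mathcal E(\{i\})$ at level $\ell$.
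\end{proof}

\section{Proofs for Section~\ref{sec:pos}}

\subsection{Three Lemmas on Rankings}

\begin{lemma}\label{lem:ratio}
Let $x\in\X$ and $N=x_{[d]}$. For all $i$ and $\sigma$,
$$\frac1\Lambda\le\frac{\Pi_{x+e_i}(\sigma)}{\Pi_x(\sigma)}\le\Big(1+\frac1L\Big)\frac N{N+1}.$$
The first inequality is an equality when $x=(L,\dots,L)$ and $\sigma(d)=i$.
\end{lemma}

\begin{proof}
If $\sigma(j)=i$, then by \eqref{eq:PL} the ratio is $(1+1/x_i)\prod_{k\le j}(1+1/S_k)^{-1}$. Keeping only the factor $k=1$ of the product gives the upper bound. The factor $k=d$ appears only when $j=d$, in which case it cancels $1+1/x_i$. The lower bound and the case of equality now follow from $S_k\ge(d-k+1)L$.
\end{proof}

Let $\Pi_y^t(\sigma)$ be the probability that the race finishes in the order $\sigma$ and is over by time $t$.

\begin{lemma}\label{lem:time}
If $y_i\ge m>0$ for all $i$, then $(1-de^{-mt})\Pi_y(\sigma)\le\Pi_y^t(\sigma)\le\Pi_y(\sigma)$ for every $\sigma$.
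\end{lemma}

\begin{proof}
On $0=t_0<t_1<\dots<t_d$, the density of the finishing times in the order $\sigma$ is $\prod_ky_{\sigma(k)}e^{-S_k(t_k-t_{k-1})}$. Given $\sigma$, the gaps are therefore independent exponentials with rates $S_k\ge(d-k+1)m$. Their sum is stochastically dominated by the duration of a race with all rates equal to $m$, which exceeds $t$ with probability at most $de^{-mt}$.
\end{proof}

The third lemma turns a private ranking and one private bit into a positive table.

\begin{lemma}\label{lem:realize}
For $x\in\X$, let $\pi_x$ be a distribution with full support on pairs $(\sigma,j)$, where $\sigma$ is a ranking and $j\in\{0,1\}$. Suppose that $\pi_x(\sigma,j)<e^\epsilon\pi_{x'}(\sigma,j)$ for all such pairs and all neighbors $x,x'\in\X$. For any $M>0$, there is an $\epsilon$-DP mechanism with values in $(0,M]^d$ such that, on every input $x\in\X$,
$$\E[\Pi_Y(\sigma)]=\pi_x(\sigma,0)+\pi_x(\sigma,1),\qquad\E[Y_i]=M\sum_{\sigma:\,\sigma(1)=i}\pi_x(\sigma,1).$$
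\end{lemma}

\begin{proof}
For $\theta\in(0,1)$, associate with $(\sigma,j)$ the table $y$ with $y_{\sigma(k)}=M\theta^{k-j}$. Let $A_\theta$ be the matrix whose column $(\sigma,j)$ is $(\Pi_y,y)\in\R^{d!}\times\R^d$. As $\theta\to0$, $A_\theta$ converges to the matrix $A_0$ with columns $(e_\sigma,\,jMe_{\sigma(1)})$. These columns span the whole space, so $A_0$ has a right inverse $B$. For small $\theta$, the matrix $A_\theta B$ is invertible, and
$$\pi_x^\theta=\pi_x+B(A_\theta B)^{-1}(A_0-A_\theta)\pi_x$$
satisfies $A_\theta\pi_x^\theta=A_0\pi_x$. Summing the first $d!$ coordinates of this equation shows that $\pi_x^\theta$ sums to one. Moreover, $\pi_x^\theta\to\pi_x$ as $\theta\to0$. Since $\X$ is finite, a single small $\theta$ preserves positivity and all the strict privacy inequalities. The mechanism draws $(\sigma,j)\sim\pi_x^\theta$ and returns the associated table.
\end{proof}

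\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\begin{proof}
\emph{Necessity.} Let $\M$ be positive, $\epsilon$-DP, and plug-in unbiased on $\X$. Let $\phi$ be a linear combination of totals and proportions that is strictly positive on $(0,\infty)^d$. For neighbors $x,x'\in\X$ with output distributions $P,P'$, the measure $e^\epsilon P'-P$ is nonnegative and has mass $e^\epsilon-1>0$. Integrating $\phi$ against it gives
\begin{align}\label{eq:phi}
\phi(x)<e^\epsilon\phi(x').
\end{align}
The choice $\phi(y)=y_1$ yields $1+1/L<e^\epsilon$. Next let $\phi(y)$ be the probability that cell $1$ finishes last. Inclusion--exclusion over the cells that finish after it gives
$$\phi(y)=\sum_{\sigma:\,\sigma(d)=1}\Pi_y(\sigma)=\sum_{T\ni1}(-1)^{|T|-1}\frac{y_1}{y_T},$$
so \eqref{eq:phi} applies. For $x=(L,\dots,L)$ and $x'=x+e_1$, Lemma~\ref{lem:ratio} gives $\phi(x)=\Lambda\phi(x')$. Hence $\Lambda<e^\epsilon$.

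\emph{Sufficiency.} For $M>dn$ and $N=x_{[d]}$, define
\begin{align}\label{eq:pi}
\pi_x^0(\sigma,1)=\Pi_x(\sigma)\frac NM,\qquad\pi_x^0(\sigma,0)=\Pi_x(\sigma)\Big(1-\frac NM\Big).
\end{align}
By Lemma~\ref{lem:ratio}, the ratio $\pi^0_{x+e_i}(\sigma,1)/\pi^0_x(\sigma,1)$ lies in $[1/\Lambda,1+1/L]\subset(e^{-\epsilon},e^\epsilon)$. As $M\to\infty$, the ratio for $(\sigma,0)$ converges to a point of the same closed interval. Lemma~\ref{lem:realize} therefore applies for large $M$. It gives $\E[\Pi_Y]=\Pi_x$ and $\E[Y_i]=M\cdot\frac{x_i}N\cdot\frac NM=x_i$, which is \eqref{eq:suff}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We use the symmetric normal inverse Gaussian distribution $\mathrm{NIG}(\alpha,s)$ \cite{BN}. Its density and moment generating function are
\begin{align}\label{eq:nig}
w\mapsto\frac{\alpha se^{\alpha s}}\pi\cdot\frac{K_1(\alpha\sqrt{s^2+w^2})}{\sqrt{s^2+w^2}},
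\qquad
t\mapsto\exp\big(s(\alpha-\sqrt{\alpha^2-t^2})\big)\quad(|t|\le\alpha).
\end{align}
In this subsection $K_0$ and $K_1$ are the modified Bessel functions of the second kind. For $z>0$ they satisfy $0<K_0(z)\le K_1(z)$ and $K_1'(z)=-K_0(z)-K_1(z)/z$.

\begin{proof}
Put $\alpha=\epsilon/4$ and $\lambda=\alpha L\ge(C/4)\ln(dn)$. Constants in $O(\cdot)$ are absolute and do not depend on $C$, which we take sufficiently large. In particular, $\lambda\ge3$. For $x\in\X$, let
$$X_i=x_i+W_i,\qquad W_i\sim\mathrm{NIG}(\alpha,x_i/\lambda)\text{ independently},\qquad\bar X_i=\max\{X_i,L/2\}.$$

\emph{Step 1: $\bar X$ is $\epsilon$-DP.} Treat $u=x_i\ge L$ as a real variable. Let $p_u(y)$ be the density of $X_i$, and let $r=\sqrt{(u/\lambda)^2+(y-u)^2}$. By \eqref{eq:nig},
$$\frac\partial{\partial u}\ln p_u(y)=\frac1u+\frac1L-\frac{\partial r}{\partial u}\Big(\alpha\frac{K_0(\alpha r)}{K_1(\alpha r)}+\frac2r\Big).$$
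We have $r\ge L/\lambda=1/\alpha$ and $|\partial r/\partial u|\le\sqrt{1+\lambda^{-2}}$. The derivative is thus at most $\alpha(2/\lambda+3\sqrt{1+\lambda^{-2}})\le4\alpha=\epsilon$ in absolute value. So $X$ is $\epsilon$-DP on $\X$, and so is $\bar X$.

\emph{Step 2: $\bar X$ nearly satisfies \eqref{eq:suff}.} With $\eta=de^{-\lambda/8}$, we claim that for all $i$ and $\sigma$,
\begin{align}\label{eq:near}
\E[\bar X_i]=(1+O(\eta))\,x_i,\qquad\E[\Pi_{\bar X}(\sigma)]=(1+O(\eta))\,\Pi_x(\sigma).
\end{align}
By \eqref{eq:nig}, $\E e^{-tX_i}=e^{-x_i\psi(t)}$ for $|t|\le\alpha$, where
$$\psi(t)=t-\frac{\alpha-\sqrt{\alpha^2-t^2}}\lambda$$
is the same function for every cell. On $[0,\alpha/4]$ we have $1/2\le\psi'\le1$. For $t$ in this interval, define
$$\varphi_i(t)=\E[\bar X_ie^{-t\bar X_i}],\qquad\varphi_i^0(t)=\E[X_ie^{-tX_i}]=x_i\psi'(t)e^{-x_i\psi(t)}\ge\frac L2e^{-\alpha x_i/4}.$$

To compare these two functions, we note that for $y<L/2$,
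$$\Big|\frac L2e^{-tL/2}-ye^{-ty}\Big|\le Le^{\alpha(L/2-y)}.$$
Indeed, if $y\ge0$ the left side is at most $L/2$. If $y<0$, it is at most $L/2+\alpha^{-1}e^{\alpha|y|}\le Le^{\alpha|y|}$, because $\alpha|y|\le e^{\alpha|y|/2}$ and $\lambda\ge2$. Since $\psi(\alpha)=\alpha(1-1/\lambda)$ and $\alpha x_i\ge\lambda$,
\begin{align}\label{eq:tail}
\E e^{\alpha(L/2-X_i)}=e^{\lambda/2-\alpha x_i(1-1/\lambda)}\le e^{1-\lambda/4}e^{-\alpha x_i/4}.
\end{align}
Combining the last three displays gives
\begin{align}\label{eq:dens}
\big|\varphi_i(t)/\varphi_i^0(t)-1\big|\le2e^{1-\lambda/4}\qquad(0\le t\le\alpha/4).
\end{align}
The case $t=0$ is the first half of \eqref{eq:near}.

For the second half, let $\Delta=\{0<t_1<\dots<t_d\le\alpha/4\}$. By independence, Tonelli's theorem, and \eqref{eq:dens},
$$\E\big[\Pi_{\bar X}^{\alpha/4}(\sigma)\big]=\int_\Delta\prod_k\varphi_{\sigma(k)}(t_k)\,dt=(1+O(\eta))\int_\Delta\prod_k\varphi^0_{\sigma(k)}(t_k)\,dt.$$
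The substitution $u_k=\psi(t_k)$ preserves order and shows that the last integral equals $\Pi_x^{\psi(\alpha/4)}(\sigma)$. Now $\bar X_i\ge L/2$, $x_i\ge L$, and $\psi(\alpha/4)\ge\alpha/8$. By Lemma~\ref{lem:time}, both $\Pi_{\bar X}^{\alpha/4}(\sigma)/\Pi_{\bar X}(\sigma)$ and $\Pi_x^{\psi(\alpha/4)}(\sigma)/\Pi_x(\sigma)$ lie in $[1-\eta,1]$. This proves \eqref{eq:near}.

\emph{Step 3: the exact correction.} Let $M=4dn$ and $\tau=(dM)^{-4}$. Define the residuals
$$R_x=\frac{\Pi_x-(1-\tau)\E[\Pi_{\bar X}]}\tau,\qquad m_x=\frac{x-(1-\tau)\E[\bar X]}\tau.$$
By \eqref{eq:near}, their entries differ from those of $\Pi_x$ and $x$ by a relative error $O(\eta/\tau)=O(d^9n^4e^{-\lambda/8})$. This is at most $1/n$ when $C$ is large. In particular, $R_x$ is a probability distribution with full support. Writing $N=x_{[d]}$ and noting that $n>L$ is large, we have
$$h_x(i):=\frac{m_x(i)}{M\sum_{\sigma:\,\sigma(1)=i}R_x(\sigma)}=\big(1+O(1/n)\big)\frac NM\in\Big(0,\frac12\Big].$$
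Set $\pi_x(\sigma,1)=R_x(\sigma)h_x(\sigma(1))$ and $\pi_x(\sigma,0)=R_x(\sigma)(1-h_x(\sigma(1)))$. These are within a factor $1+O(1/n)$ of the probabilities in \eqref{eq:pi}. By Lemma~\ref{lem:ratio} and $\ln\Lambda\le(\ln d)/L$, their logarithms change by $O((1+\ln d)/L)<\epsilon$ between neighbors. Lemma~\ref{lem:realize} now provides an $\epsilon$-DP table $Y^*\in(0,M]^d$ with $\E[\Pi_{Y^*}]=R_x$ and $\E[Y^*]=m_x$.

The final mechanism returns $\bar X$ with probability $1-\tau$ and $Y^*$ with probability $\tau$. It is positive, and it is $\epsilon$-DP because $\tau$ does not depend on $x$. It satisfies \eqref{eq:suff} exactly, by the definition of the residuals.

\emph{Step 4: the error.} Let $T$ be nonempty and put $k=x_T/L\ge1$. By \eqref{eq:nig}, $W_T$ has mean zero, variance $k/\alpha^2$, and fourth cumulant $3k/\alpha^4$. Hence $\E W_T^4\le6k^2/\alpha^4$. Using $u^4\le24e^u$ for $u\ge0$ together with \eqref{eq:tail},
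$$\E(\bar X_i-X_i)^4\le24\alpha^{-4}e^{1-\lambda/2}.$$
By the triangle inequality, $\|\bar X_T-x_T\|_4=O((\sqrt k+\eta)/\alpha)$. The second branch adds at most $\tau(dM)^4=1$ to $\E Z_T^4$. Since $\epsilon\le1$, we conclude that $\|Z_T\|_4=O(\sqrt k/\epsilon)$.
\end{proof}

\end{document}
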